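# Every Informative Mechanism Has Uncomputable Pufferfish Budgets in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Zhang proved that verifying Pufferfish privacy in hidden Markov models is NP-hard. For unrestricted models, undecidability follows from work of Chistikov, Kiefer, Murawski and Purser. We determine exactly which numbers occur as optimal privacy budgets, for each observation mechanism separately. Fix any finite mechanism whose output depends on its input, however noisy. The finite optimal budgets of rational Markov chains observed through it are precisely the nonnegative left-computable reals, and a constant number of states suffices. Verification is therefore undecidable even when the mechanism, the chain, the prior and the secrets are all fixed, and the budget is the only input. For ergodic chains we prove a dichotomy: budgets are computable if and only if the mechanism is locally differentially private. For informative mechanisms of that kind, approximation is PSPACE-complete and exact verification remains undecidable.

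## 1 Introduction

Pufferfish privacy [2] protects specified secrets against an attacker who has prior knowledge about correlated data. Liu, Wang and Zhang [1] express it as a comparison of observation probabilities in a hidden Markov model (HMM). They prove that this verification problem is NP-hard, and they give an SMT procedure for observation sequences of a given length.

A stronger lower bound is available from the literature. Chistikov et al. [3, Theorem 4.2] show that the largest likelihood ratio between two states of a labelled Markov chain cannot be compared with a threshold, approximated, or tested for finiteness. Although [1] regards this result as inapplicable, a labelled chain becomes an HMM once its last label is stored in the state. We therefore take undecidability as the baseline.

That baseline leaves two questions. First, the reduction in [3] shows its labels to the observer without error, whereas privacy mechanisms add noise to every output. Can sufficient noise make budgets computable? Second, the reduction concerns an infinite family of models, whereas a curator has just one. Does each individual model have a computable budget? We answer both questions negatively.

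Our contributions are as follows.

1. For every informative mechanism, we characterize the possible optimal budgets, and we realize all of them with a constant number of states (Section 4.1).
2. We deduce that verification is undecidable for one fixed instance. We also give the exact complexity of deciding whether a budget is valid, whether it is optimal, and whether a finite budget exists (Section 4.1).
3. We classify all mechanisms on ergodic chains (Section 4.2).

## 2 Preliminaries

An HMM $H=((S,p),\Omega,o)$ has finite sets of states and observations, transition probabilities $p(s,t)$, and observation probabilities $o(s,\omega)$. All probabilities, including initial ones, are rational and written in binary. Let $P$ be the transition matrix and $O_\omega=\operatorname{diag}(o(\cdot,\omega))$. For an initial distribution $\pi$,
$$\Pr(w\mid\pi)=\pi P_w\mathbf 1,\qquad P_w=O_{w_1}P\cdots O_{w_n}P .$$
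A state also denotes the distribution concentrated on it. A model is *ergodic* if $P$ is irreducible and aperiodic.

We write $\varnothing$ for the empty word, $w_{\le t}$ for the prefix of length $t$, and $w_{>t}$ for the remaining suffix. Matrices and numbers indexed by letters are extended multiplicatively to words. A *rational series* is a function $w\mapsto xE_wz$, where the vectors $x,z$ and the matrices $E_i$ have rational entries of any sign.

A real is *left-computable* if it is the supremum of a computably enumerable (c.e.) set of rationals. We use two classical theorems.

* **Davis–Putnam–Robinson–Matiyasevich [5].** Every c.e. set of tuples of positive integers has the form $\{x:\exists z\ \Delta(x,z)=0\}$, where $\Delta$ is an integer polynomial and $z$ ranges over tuples of positive integers.
* **Kozen [6].** Deciding whether given deterministic finite automata accept a common word is PSPACE-complete.

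## 3 Mechanisms and Pufferfish Budgets

As in [1], conditioning a prior on the two secrets of a discriminative pair gives initial distributions $\pi,\tau$.

**Definition 1.** The *optimal budget* $\epsilon^*(H,\pi,\tau)$ is the least $\epsilon\ge0$ such that
$$e^{-\epsilon}\Pr(w\mid\tau)\le\Pr(w\mid\pi)\le e^{\epsilon}\Pr(w\mid\tau)\qquad\text{for all }w\in\Omega^*.$$
It is $\infty$ if no such $\epsilon$ exists. The *verification problem* asks, given $H$, finitely many pairs $(\pi,\tau)$ and a rational $c\geq 1$, whether $\epsilon^*\le\ln c$ for every pair.

All our lower bounds use a single pair. A pair of states $s_1,s_2$ corresponds to the uniform prior on $\{s_1,s_2\}$, with the initial state as the secret.

**Definition 2.** A *mechanism* is a finite rational stochastic matrix $W$, with a row for each query result and a column for each observation. It is *informative* if it has two different rows. It is *locally private* if all its rows have the same support. A *$W$-model* is an HMM in which every $o(s,\cdot)$ is a row of $W$.

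Thus a $W$-model evaluates a query on the current state of a Markov chain and releases the result through $W$, with fresh noise at each step. A mechanism is locally private exactly when it satisfies local differential privacy for some finite parameter. If $W$ is not informative, every budget is $0$.

**Example 1.** The truncated $\frac12$-geometric mechanism studied in [1] has rows $(\frac23,\frac16,\frac16)$, $(\frac13,\frac13,\frac13)$ and $(\frac16,\frac16,\frac23)$. It is informative and locally private. So is randomized response that reports a bit truthfully with probability $0.501$. Releasing a bit without noise is informative but not locally private. ∎

## 4 Pufferfish Privacy Verification

### 4.1 Complexity for a Fixed Mechanism

Our main theorem compiles a program into a privacy budget. It is proved in Appendix 1.

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds for every informative mechanism $W$. Given a rational $c>1$ and a program that prints rationals, one can compute in polynomial time a $W$-model $H$ with at most $n_0$ states, and two of its states $s_1,s_2$, such that*
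$$\epsilon^*(H,s_1,s_2)=\ln\alpha ,$$
*where $\alpha\in[c,\infty]$ is the supremum of $c$ and all printed numbers. If $W$ is not locally private, $H$ can be chosen ergodic.*

Noise prevents the model from checking a computation directly, since every observation sequence is possible from every state when $W$ is positive. Our witnesses instead repeat a certificate many times, so that its tiny effects accumulate in two products. The number certified is the quotient of the *logarithms* of these products. We convert the logarithms into lengths of segments of the witness, and then convert the quotient of the lengths into a likelihood ratio. Penalty terms ensure that no other word exceeds $\alpha$. The constant $n_0$ comes from a universal Diophantine polynomial, and we do not optimize it.

**Corollary 1.** *Let $W$ be informative.*

1. *The optimal budgets of $W$-models are exactly the nonnegative left-computable reals and $\infty$.*
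2. *There are a fixed $W$-model and fixed states $s_1,s_2$ for which verification, with $c$ as the only input, is Turing equivalent to the halting problem.*
3. *For each fixed rational $c>1$, verification of $W$-models is $\Pi^0_1$-complete under polynomial-time many-one reductions. Hardness holds under the promise $\epsilon^*\in\{\ln c,\infty\}$.*
4. *For $W$-models, deciding $\epsilon^*<\infty$ is $\Sigma^0_2$-complete. For each fixed rational $c>1$, deciding $\epsilon^*=\ln c$ is $\Pi^0_2$-complete.*

*Proof.* Likelihood ratios of words are computable. Hence a finite $\epsilon^*$ is left-computable, and the upper bounds in (3) and (4) follow by writing out the quantifiers.

For (1), let $\epsilon>0$ be left-computable or infinite. Choose a rational $c\in(1,e^\epsilon)$ and print all rationals below $e^\epsilon$. Budget $0$ is trivial.

For (2), take $\alpha=2+\sum_j4^{-j}$, summed over the indices $j\ge1$ of halting programs. Comparisons with rationals determine the base-4 digits of $\alpha$. Conversely, a halting oracle decides whether a violating word exists.

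For (3), use a program that simulates a given computation and prints all integers if it halts.

For (4), recall that finiteness of a c.e. set is $\Sigma^0_2$-complete. Printing $j$ when its $j$-th element appears gives the first claim. For the second, print $c-1/j$ instead, and apply Theorem 1 with a base value in $(1,c)$. ∎

Part (3) gives hardness for every decidable language, so it contains the NP-hardness theorem of [1]. Part (2) shows that even for one model, no computable function of $c$ bounds the length of a shortest counterexample.

### 4.2 Ergodic Chains

For locally private mechanisms, the models of Theorem 1 are not ergodic. The next theorem, proved in Appendix 2, shows that this is unavoidable.

**Theorem 2.** *Let $W$ be informative and locally private.*

1. *The budget of an ergodic $W$-model is finite. It can be approximated within $2^{-k}$ in space polynomial in $k$ and the input size.*
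2. *For fixed rationals $1<c<c'$, distinguishing $\epsilon^*\le\ln c$ from $\epsilon^*\ge\ln c'$ is PSPACE-hard, even for $W$-models whose transition probabilities are all positive.*
3. *There is a fixed $W$-model with all transition probabilities positive for which verification, with input $(\pi,\tau,c)$, is $\Pi^0_1$-complete.*

Together the theorems cover all informative mechanisms.

| Chain | Mechanism | Exact verification | Approximating $\epsilon^*$ |
|---|---|---|---|
| arbitrary | any | $\Pi^0_1$-complete | impossible, even for one instance |
| ergodic | not locally private | $\Pi^0_1$-complete | impossible, even for one instance |
| ergodic | locally private | $\Pi^0_1$-complete | PSPACE-complete |

## 5 Related Work

*Complexity of verifying privacy.* Pure differential privacy is $\mathrm{coNP}^{\#\mathrm P}$-complete for loop-free programs [16] and PSPACE-complete for Boolean programs [17]. It is undecidable for richer languages [18]. The closest result to ours is [3], discussed above. Rote [4] proves that emptiness is undecidable for a fixed positive probabilistic automaton, with the initial distribution as input. Neither result supplies a single instance with an uncomputable budget, or treats a prescribed noisy mechanism. Completeness results at the second arithmetical level are known for probabilistic automata [19]. The contrast in Theorem 2 between approximation and exact decision has a precedent for ergodic unobservable decision processes [13]. Corollary 1(1) is in the spirit of the characterization of entropies by Hochman and Meyerovitch [15].

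*Techniques.* Encoding polynomials by rational series is classical [9]. Embedding signed matrices in positive ones goes back to Turakainen [7]; see also [4]. Amplification by repeating a witness appears in [8,3]. Lemma 1 is a variant of the reduction to randomized response in [10], and the normalization in Lemma 3 is the usual Doob transform. Theorem 2 uses filter forgetting [14], floating-point evaluation as in [11], and an idea related to the mortality reduction of [12]. The main new ingredients are the extraction of a quotient of logarithms and its exact realization through an arbitrary informative mechanism.

## Appendix 1: Proof of Theorem 1

### Two observations suffice

A *binary mechanism* has rows $\mu_0,\mu_1$ on $\{0,1\}$ with $\mu_0(1)=a<b=\mu_1(1)$.

**Lemma 1.** *For every informative $W$ there is a binary mechanism whose rows can be replaced by two rows of $W$ without changing the budget of any model. If $W$ is not locally private, we can take $a=0$.*

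*Proof.* Take distinct rows $W_0,W_1$. On the support of $\bar W=(W_0+W_1)/2$, write $W_0=\bar W(1-\sigma)$ and $W_1=\bar W(1+\sigma)$. Let $\sigma_0<0<\sigma_1$ be the extreme values of $\sigma$, attained at $\omega_0,\omega_1$. Write
$$\sigma(\omega)=\kappa_0(\omega)\sigma_0+\kappa_1(\omega)\sigma_1$$
as a convex combination, and put $q_i=\sum_\omega\bar W(\omega)\kappa_i(\omega)>0$. Then $q_0+q_1=1$ and $q_0\sigma_0+q_1\sigma_1=0$. So $\mu_0(i)=q_i(1-\sigma_i)$ and $\mu_1(i)=q_i(1+\sigma_i)$ define a binary mechanism.

Replacing $i$ by $\omega$ with probability $\bar W(\omega)\kappa_i(\omega)/q_i$ turns $\mu_j$ into $W_j$. This post-processing cannot increase the budget. Conversely, $W_j(\omega_i)=(\bar W(\omega_i)/q_i)\mu_j(i)$, so words over $\{\omega_0,\omega_1\}$ reproduce every likelihood ratio of the binary model.

If $W$ is not locally private, choose the rows so that $W_0(\omega)=0<W_1(\omega)$ for some $\omega$. Then $\sigma_1=1$ and $a=0$. ∎

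For the rest of this appendix the mechanism is binary.

### Flat series

Let $\Lambda\ge1$. A series is *$\Lambda$-flat* if it has a rational representation $X(w)=xM_w\mathbf 1$, with $x\ge0$ and $x\neq0$, such that some nonnegative matrix $M$ of spectral radius $1$ satisfies
$$M\mathbf 1\ge\mathbf 1,\qquad \Lambda^{-1}M\le M_i\le\Lambda M\quad(i=0,1).$$
Inequalities are entrywise. It follows that
$$\Lambda^{-|v|}X(w)\le X(wv)\le\Lambda^{|v|}\,\|M^{|v|}\|_\infty\,X(w). \tag{1}$$
In particular $X>0$. The norm $\|M^j\|_\infty$ grows at most polynomially in $j$.

We use three closure properties.

* Positive rational combinations of $\Lambda$-flat series are $\Lambda$-flat, by direct sums.
* The pointwise product of a $\Lambda$-flat and a $\Lambda'$-flat series is $\Lambda\Lambda'$-flat, by Kronecker products.
* If $X$ is $\Lambda$-flat, so is $w\mapsto\sum_{t=0}^{|w|}X(w_{\le t})$. Use the initial vector $(x,0)$ and the matrices $\begin{pmatrix}M_i&\mathbf 1\\0&1\end{pmatrix}$. In particular, $|w|+1$ is $1$-flat.

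Call a set of words *non-overlapping* if its words have length at least two and distinct occurrences of them in any word are disjoint.

**Lemma 2.** *Let $f(w)=xE_wz$ vanish outside a non-overlapping set $\mathcal U$, and let $\Lambda>1$. For all sufficiently small rational $\theta>0$, the series*
$$T_f(w)=\prod_{\text{occurrences of }u\in\mathcal U\text{ in }w}\bigl(1+\theta^{|u|}f(u)\bigr)$$
*is $\Lambda$-flat. Each factor is positive, and $\Lambda^{-1}\le T_f(wi)/T_f(w)\le\Lambda$ for every letter $i$. A suitable bound on $\theta$ is computable in polynomial time.*

*Proof.* Put
$$M_i'=\begin{pmatrix}1&\theta xE_i\\ \theta E_iz&\theta E_i\end{pmatrix}.$$
Split the paths contributing to $(M'_w)_{11}$ at their visits to index $1$. A loop has weight $1$. The excursions reading a factor $u$ with $|u|\ge2$ have total weight $\theta^{|u|}f(u)$. Since $\mathcal U$ is non-overlapping, $(M'_w)_{11}=T_f(w)$.

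Let $Q$ have first column $\mathbf 1$, followed by a rational basis of the vectors with coordinate sum zero. The first row of $Q^{-1}$ is the uniform distribution $\upsilon$. For $M_i=QM'_iQ^{-1}$ we have $T_f(w)=\upsilon M_w\mathbf 1$.

Let $J=\mathbf 1\upsilon$, a positive stochastic matrix. Then $M_i-J$ is $\theta$ times an explicit matrix, so $\Lambda^{-1}J\le M_i\le\Lambda J$ for small $\theta$. This proves flatness, and (1) gives the bound on $T_f(wi)/T_f(w)$. Each factor equals $T_f(u)>0$. ∎

### From flat series to models

We fix some constants that depend only on the mechanism. Put $m=(a+b)/2$, $\nu(1)=m$ and $\nu(0)=1-m$. Choose rationals $\lambda\in(a/m,1)$ and $\Lambda>1$ with
$$\lambda\Lambda<1,\qquad \Lambda a<\lambda m,\qquad a\le m\Lambda^{-2},\qquad m\Lambda^2\le b .$$
Let $\gamma(i)=\mu_0(i)/(\lambda\nu(i))$. Choose $\rho_1\in(\Lambda\gamma(1),1)$, and put $\rho_0=\Lambda\gamma(0)>1$. Fix an integer $R\ge3$ with $\rho:=\rho_1(\rho_0/\rho_1)^{3/R}<1$. If a word $v$ has at most $3|v|/R+C$ zeros, then
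$$\Lambda^{|v|}\gamma(v)\le(\rho_0/\rho_1)^C\rho^{|v|}. \tag{2}$$

A number $r$ is a *witnessed value* of a function $F$ on words if there are words $y_N$ with the following properties.

* **(W1)** $|y_N|\to\infty$, and no $y_N$ contains $000$.
* **(W2)** For some $C$, every suffix $v$ of every $y_N$ has at most $3|v|/R+C$ zeros.
* **(W3)** $F(y'_N)\to r$ whenever $y'_N$ arises from $y_N$ by deleting a fixed number of final letters, or by appending a fixed, possibly empty, word.

**Lemma 3.** *Let $A,B$ be $\Lambda$-flat, let $c>1$ be rational, and let $\alpha\in[c,\infty]$. Suppose that $1\le A/B\le\alpha$, and that $\alpha$ is the supremum of the witnessed values of $A/B$. From $c$ and the representations one can compute, in polynomial time, a model with states $s_A,s_B$ whose budget is $\ln\alpha$. It has at most $2(\dim A+\dim B)+5$ states. If $a=0$, it can be made ergodic.*

*Proof. Construction.* For each $X\in\{A,B\}$, with representation $xM_w\mathbf 1$, put $D_i=\lambda\nu(i)M_i$ and $D=D_0+D_1$. Since $D\le\lambda\Lambda M$, its spectral radius is below $1$. Define
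$$h=(I-D)^{-1}\mathbf 1\ge\mathbf 1,\qquad Z_X=xh=\sum_w\lambda^{|w|}\nu(w)X(w).$$
Flatness gives $aD\le m\Lambda^{-2}D\le D_1\le m\Lambda^2D\le bD$. Hence the matrices
$$C_0=\frac{bD-D_1}{b-a},\qquad C_1=\frac{D_1-aD}{b-a} \tag{3}$$
are nonnegative. They satisfy $D_i=\mu_0(i)C_0+\mu_1(i)C_1$.

Create a state $(s,j)$, observed through $\mu_j$, for each index $s$ of the representation and each $j\in\{0,1\}$. It moves to $(t,j')$ with probability $C_{j'}(s,t)h(t)/h(s)$, and to a sink with probability $1/h(s)$. These probabilities sum to one because $h=\mathbf 1+Dh$. The sink is absorbing, is shared by $A$ and $B$, and is observed through $\mu_0$.

Put $\eta=(1-1/c)/Z_A$, and note that $Z_B\le Z_A$. The start state $s_X$ is observed through $\mu_0$. It moves to $(t,j)$ with probability $\eta(xC_j)(t)h(t)$, and otherwise to the sink. The factors $h$ telescope along paths. So the word emitted after the start state and before the sink equals $w$ with probability
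$$\eta\lambda^{|w|}\nu(w)X(w)+(1-\eta Z_X)\,[w=\varnothing]. \tag{4}$$
These probabilities sum to one.

*Upper bound.* We have $(1-\eta Z_A)/(1-\eta Z_B)\in[1/c,1]$. The ratio of the two laws (4) therefore lies in $[1/c,\alpha]$. The observations are obtained from this word by a post-processing that does not depend on $X$. Hence the budget is at most $\ln\alpha$.

*Lower bound.* Let $y_N$ witness $r$, and write $y=y_N$ and $n=|y|$. By (4),
$$\frac{\Pr(0y\mid s_X)}{\mu_0(0)\,\eta\lambda^n\nu(y)}
=\frac{1-\eta Z_X}{\eta}\gamma(y)+\sum_{j=1}^n\gamma(y_{>n-j})X(y_{\le n-j})+\sum_v\lambda^{|v|}\nu(v)X(yv). \tag{5}$$
Take $X=B$ and divide by $B(y)$. By (1), (2) and (W2), the following hold uniformly in $N$:

* the first term is $O(\rho^n)$;
* term $j$ of the first sum is $O(\rho^j)$;
* the terms with $|v|=j$ total at most $(\lambda\Lambda)^j\|M^j\|_\infty$;
* the term $v=\varnothing$ equals $1$.

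Thus for every $\delta>0$ there is a $j_0$ such that, for large $N$, the terms with $j\le j_0$ or $|v|\le j_0$ carry at least a fraction $1-\delta$ of (5) for $X=B$. On each of these finitely many terms, $A/B\to r$ by (W3). Therefore
$$\liminf_N\frac{\Pr(0y_N\mid s_A)}{\Pr(0y_N\mid s_B)}\ge(1-\delta)r .$$
Letting $\delta\to0$ and taking the supremum over $r$ proves the lower bound.

*Ergodicity.* Suppose $a=0$, so that $\mu_0$ always emits $0$. Replace the sink by states $z_1,z_2,z_3$, entered at $z_1$ and observed through $\mu_0$. Let $z_1$ move uniformly to $z_1$ or $z_2$, let $z_2$ move to $z_3$, and let $z_3$ move uniformly to $s_A$ or $s_B$. Delete the states unreachable from $z_1$. Every remaining state reaches $z_1$, which has a loop, so the chain is ergodic.

The observations from $z_1$ onwards do not depend on $X$, so the upper bound persists. They begin with $000$, so (5) is unchanged for words $y$ without $000$. By (W1), the lower bound persists too. ∎

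### The series $A$ and $B$

*Construction.* Put $\kappa=(c-1)/2$ and $\beta=(\alpha-1)/\kappa\in[2,\infty]$. Encode the program and $c$ by a positive integer $\iota$ of polynomial bit length. Consider all triples $(\iota,n_1,n_2)$ of positive integers for which $1+\kappa n_1/n_2$ equals $c$ or a printed number. They form a c.e. set. So there is one fixed polynomial $\Delta(\iota,\mathbf n)$, with $\mathbf n=(n_1,\dots,n_k)$, such that
$$\beta=\sup\{n_1/n_2:\ \mathbf n\in\mathbb Z_{>0}^k,\ \Delta(\iota,\mathbf n)=0\}.$$
By adding a dummy variable, we may assume that $k\geq3$ and that $\Delta$ does not depend on $n_k$.

Encode $\mathbf n$ by the *code word*
$$u(\mathbf n)=00\,1^{n_1}0\,1^{n_2}0\cdots1^{n_k}0\,1 .$$
A code word contains $00$ only at its start, and it ends with the $1$ following its $(k+2)$-th zero. Hence the code words are non-overlapping. Define
$$f(u(\mathbf n))=n_1\bigl(1-\Delta(\iota,\mathbf n)^2\bigr),\qquad g(u(\mathbf n))=n_2 ,$$
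and let $f,g$ vanish on all other words. When $\beta$ is finite, $f\le\beta g$.

Both series are rational. Indeed, a finite automaton recognizes the code words and knows which run it is reading. Incrementing one $n_j$ acts linearly on the vector of monomials of bounded degree in $(\iota,\mathbf n)$. The dimensions are absolute constants, and only the initial vector depends on $\iota$.

Fix a rational $\Lambda_1>1$ with $\Lambda_1^6\le\Lambda$. For a rational $\theta\in(0,1)$ put
$$K=1+\frac{\theta^3}{2R+2},\qquad \varphi_1(w)=(1-\theta^3)^{\#_{001}(w)},\qquad\varphi_2(w)=(1-\theta^3)^{\#_0(w)},$$
where $\#$ counts occurrences. Then $1<K\le2$ and
$$1-\theta^3\le K^{-2(R+1)}. \tag{6}$$
Choose $\theta$ so small that $T_f$, $T_{-g}$, $\varphi_1$, $\varphi_2$ and $K^{|w|}$ are $\Lambda_1$-flat. Lemma 2 covers the first three, with $\mathcal U=\{001\}$ for $\varphi_1$. The other two have dimension one.

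With all sums over $0\le t\le|w|$, define
$$L(w)=\sum_t\varphi_1(w_{\le t}),\qquad G_j(w)=\sum_tK^t\varphi_j(w_{\le t}),\qquad G'(w)=\sum_t(t+1)K^t\varphi_2(w_{\le t}).$$
Finally, put $\Gamma=11/(K-1)$ and
$$B=G'\,T_fT_{-g}+\Gamma LG_1G_2T_{-g}+\Gamma LT_f,\qquad A=B+\kappa LG_2T_fT_{-g}.$$
By the closure properties, $A$ and $B$ are $\Lambda$-flat. Their dimensions are absolute constants, and their representations are computable in polynomial time. We have $A/B=1+\kappa F$, where
$$F=\frac1{U/L+\Pi},\qquad U=\frac{G'}{G_2},\qquad \Pi=\frac{\Gamma G_1}{T_f}+\frac{\Gamma}{G_2T_{-g}} .$$
By Lemma 3, it remains to prove that $F\le\beta$ and that every $r\in(1,\beta)$ is a witnessed value of $F$.

*No word exceeds $\beta$.* We first show that, on every word,
$$L\le\log_K(\Gamma G_1),\qquad U\ge\log_K(G_2/\Gamma). \tag{7}$$
We have $G_1\ge1$ and $\varphi_1(w_{\le t})\le\min(1,G_1K^{-t})$. Summing gives
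$$L\le\log_KG_1+1+\frac K{K-1}.$$
Since $K^{1+K/(K-1)}=K^2K^{1/(K-1)}\le4e<\Gamma$, the first inequality follows.

For the second, choose $t$ at random with probability $K^t\varphi_2(w_{\le t})/G_2$, so that $U=\mathbb E[t+1]$. Put $t_0=\log_K((K-1)G_2)$. As $\varphi_2\le1$, a geometric sum gives $\Pr(t+1\le t_0-s)\le K^{-s}$ for $s\ge0$. Integrating over $s$ yields
$$U\ge t_0-\frac1{\ln K}=\log_K\frac{(K-1)G_2}{e}.$$
This proves (7).

Assume $\beta<\infty$, since otherwise there is nothing to prove. Summing over the occurrences of code words and using $\ln(1+x)\le x$ twice, we get
$$\ln T_f\le\sum\theta^{|u|}f(u)\le\beta\sum\theta^{|u|}g(u)\le-\beta\ln T_{-g}. \tag{8}$$
If $\Pi>1$, then $F<1\le\beta$. If $\Pi\le1$, then $\Gamma G_1\le T_f$ and $1/T_{-g}\le G_2/\Gamma$. Now (7) and (8) give
$$L\le\log_KT_f\le-\beta\log_KT_{-g}\le\beta U .$$
Hence $F\le L/U\le\beta$.

*Every $r\in(1,\beta)$ is witnessed.* Choose a zero $\mathbf n$ of $\Delta(\iota,\cdot)$ with $n_1/n_2>r$. Put $u=u(\mathbf n)$ and
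$$\xi_1=\log_K(1+\theta^{|u|}n_1),\qquad \xi_2=-\log_K(1-\theta^{|u|}n_2).$$
As the dummy variable $n_k$ grows, $\xi_1/\xi_2\to n_1/n_2$. Fix $n_k$ so that $\xi_1/\xi_2>r$. Choose $\sigma_2>\xi_2$ with $\sigma_1:=r\sigma_2<\xi_1$. Define
$$\ell_2=\lfloor\sigma_2N\rfloor,\qquad j_N=\lfloor(\sigma_1-\sigma_2)N/R\rfloor,\qquad \ell_1=\ell_2+Rj_N,$$
$$y_N=1^{\ell_2}\,\bigl(01^{R-1}\bigr)^{j_N}\,\Bigl(u\,\bigl(001^{R-2}\bigr)^{|u|}\Bigr)^N .$$
Thus $\ell_j=\sigma_jN+O(1)$. The last repeated block has length $(R+1)|u|$, at most $3|u|$ zeros, and at least $|u|$ occurrences of $001$. Properties (W1) and (W2) follow.

Let $y'_N$ be a modification as in (W3). Constants below may depend on $u$ and on the modification, but not on $N$ or $t$. The pattern counted by $\varphi_j$ does not occur in the first $\ell_j$ letters. In a prefix of length $t>\ell_j$ it occurs at least $(t-\ell_j)/(R+1)-O(1)$ times. By (6), the value of $\varphi_j$ on the prefix of length $t$ is
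$$1\quad\text{for }t\le\ell_j,\qquad O\bigl(K^{-2(t-\ell_j)}\bigr)\quad\text{for }t>\ell_j .$$
The summands of $G_j$ therefore decay geometrically on both sides of $t=\ell_j$. On $y'_N$ we obtain
$$G_j=\Theta(K^{\ell_j}),\qquad L=\ell_1+O(1),\qquad U=\ell_2+O(1).$$

The only code words in $y_N$ are the $N$ displayed copies of $u$. Indeed, any other would start at a block $001^{R-2}$, but such a block is never followed by $01$. By the one-letter bound in Lemma 2,
$$T_f(y'_N)=\Theta(K^{\xi_1N}),\qquad T_{-g}(y'_N)=\Theta(K^{-\xi_2N}).$$
Consequently
$$\Pi(y'_N)=O\bigl(K^{(\sigma_1-\xi_1)N}+K^{(\xi_2-\sigma_2)N}\bigr)\to0,$$
and $F(y'_N)\to\sigma_1/\sigma_2=r$. This is (W3).

Since $1+\kappa\beta=\alpha$, Lemmas 3 and 1 complete the proof of Theorem 1. ∎

## Appendix 2: Proof of Theorem 2

### Approximation in polynomial space

Discard the observations outside the common support of the rows. For $r=|S|^2$, the matrix $P^r$ is positive by Wielandt's bound. Let $\xi=(p_{\min}o_{\min})^r$, where the minima range over positive entries. If $|v|=r$, all entries of $P_v$ lie in $[\xi,1]$. Shorter words have likelihood ratios in $[\xi,1/\xi]$.

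For $|w|\ge r$, let $I(w)$ be the smallest interval containing the coordinate ratios $(\pi P_w)(s)/(\tau P_w)(s)$. The coordinate ratios and the likelihood ratio of any extension $wv$ are convex combinations of these numbers. Thus the intervals are nested and lie in $[\xi,1/\xi]$, so the budget is finite.

If $|v|=r$, each coordinate ratio of $wv$ gives the ratio at $s$ a weight of at least $\xi(\tau P_w)(s)/(\tau P_w\mathbf 1)$. These common lower bounds sum to $\xi$, so $|I(wv)|\le(1-\xi)|I(w)|$. Truncating a word to length $(j+1)r$ therefore changes its log-likelihood ratio by at most $\xi^{-2}(1-\xi)^j$. It suffices to examine words of at most exponential length $n$.

Guess such a word letter by letter, keeping $\pi P_w$ and $\tau P_w$ in floating-point form with $l$-bit mantissas. No subtraction occurs, so the relative error is at most $(1+2^{-l})^{O(n|S|)}-1$. Polynomial $l$ suffices, and the exponents also have polynomial length. Savitch's theorem and binary search prove (1). ∎

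For the two lower bounds, Lemma 1 lets us assume a binary mechanism.

### PSPACE-hardness

*Construction.* Take an instance of Kozen's problem. Add an end marker whose first occurrence sends each automaton to an absorbing accepting or rejecting state. Encode letters by binary blocks of equal length, rejecting invalid blocks. Call the resulting automata $\mathcal A_1,\dots,\mathcal A_k$.

Source $0$ generates fair bits. Source $i\ge1$ does the same while running $\mathcal A_i$, except that the single bit following its first acceptance is forced to be $0$. Each generated bit $j$ is held for $d$ steps and observed through $\mu_j$ at each step. At every transition, with probability $\zeta$, the model instead jumps to a uniformly random state. All transition probabilities are then positive.

Let $\tau_0$ start source $0$, and let $\tau$ start a uniformly chosen source $i\ge1$. Put $\eta=(1-1/c)/k$ and $\pi=(1-\eta)\tau+\eta\tau_0$.

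*Reduction.* Suppose there is no common accepted word. Without jumps, each bit word $x$ has probability at least $2^{-|x|}/k$ under $\tau$. Noise and jumps are a common post-processing, so $\Pr(w\mid\tau_0)\le k\Pr(w\mid\tau)$ for all $w$. The likelihood ratio of $\pi$ to $\tau$ thus lies in $[1-\eta,1+\eta k]\subseteq[1/c,c]$.

Otherwise, let $x$ be a shortest common accepted word followed by $1$. Its length $\ell$ is at most the product $\ell_{\max}$ of the numbers of states of the automata. No source $i\ge1$ can generate $x$ without a jump. Let $y$ repeat each bit of $x$ exactly $d$ times.

Divide the probability of each observation $j$ by $\mu_j(j)$, which does not affect likelihood ratios. Put
$$\chi=\max\Bigl(\frac ab,\frac{1-b}{1-a}\Bigr)<1,\qquad \Psi=(1+\chi^d)^\ell .$$
The normalized likelihood of $y$ under $\tau_0$ is at least $2^{-\ell}(1-\zeta)^{d\ell}$. A source generates any bit word with at most twice its uniform probability. So runs from $\tau$ without jumps contribute at most $2\cdot2^{-\ell}(\Psi-1)$.

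Now consider any window of $d$ observations. Its normalized likelihoods under the two hidden bits are at most $1$, and their product is at most $\chi^d$. Their sum is therefore at most $1+\chi^d$. A jump-free stretch of $t$ observations, from any state, contains at least $t/d-2$ complete windows with newly generated bits. Its normalized likelihood is thus at most $8((1+\chi^d)/2)^{t/d}$. Summing over the positions of the jumps, runs with at least one jump contribute at most
$$8\cdot2^{-\ell}\,\Psi\bigl((1+8\zeta)^{d\ell}-1\bigr).$$

It follows that $\Pr(y\mid\tau)/\Pr(y\mid\tau_0)=O(\ell_{\max}\chi^d+\zeta d\ell_{\max})$ whenever the latter expression is small. A polynomial $d$ and a $\zeta$ of polynomial bit length make this ratio at most $\eta/c'$. Then $\Pr(y\mid\pi)\ge c'\Pr(y\mid\tau)$, which proves (2). ∎

### Exact verification

*Construction.* After exchanging the two observations if necessary, choose a rational $m\in(a,b)$ with $m>1/2$. Let $\nu(1)=m$ and $\nu(0)=1-m$. Take a polynomial $\Delta$ such that $\Delta(\iota,\cdot)$ has a positive integer zero exactly when program $\iota$ halts. With the code words of Appendix 1, define
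$$f(u(\mathbf n))=2\Delta(\iota,\mathbf n)^2-1,\qquad f(1)=Y>0,$$
and let $f$ vanish elsewhere. Its support is prefix-free. As before, $f(w)=xE_wz$, where only $x$ depends on $\iota$ and $Y$.

For small $\theta>0$, put $\bar E=\sum_i\nu(i)E_i$ and $h=(I-\theta\bar E)^{-1}z$. Define
$$V(w)=\sum_{t<|w|}\theta^tf(w_{\le t})+\theta^{|w|}xE_wh .$$
This is the expectation of $\sum_t\theta^tf(\omega_{\le t})$, where the infinite word $\omega$ continues $w$ with independent $\nu$-distributed letters. That sum has at most one nonzero term. Hence $V\ge0$ everywhere if and only if $f\ge0$ everywhere, that is, if and only if $\iota$ does not halt.

With $d_i=\theta(E_i-\bar E)h$ we have $V(wi)-V(w)=\theta^{|w|}xE_wd_i$ and $\sum_i\nu(i)d_i=0$. Using $Q$ and $J$ from Lemma 2, put
$$D_i=\nu(i)\,Q\begin{pmatrix}1&0\\d_i&\theta E_i\end{pmatrix}Q^{-1},\qquad D=D_0+D_1 .$$
Then $D\mathbf 1=\mathbf 1$, and $D_i\to\nu(i)J$ as $\theta\to0$. Fix a rational $\theta$ so small that $\theta\|E_i\|_\infty<1$ and both matrices (3) are positive. The model has states $(s,j)$, observed through $\mu_j$, and moves from $(s,j)$ to $(t,j')$ with probability $C_{j'}(s,t)$. It does not depend on $\iota$ or $Y$.

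For small rational $\delta>0$, both $(1,-\delta x)Q^{-1}$ and $(1,0)Q^{-1}$ are probability vectors. Let $\pi$ and $\tau$ be their respective images under $v\mapsto\bigl((vC_j)(t)\bigr)_{t,j}$. Multiplying the triangular matrices gives
$$\Pr(w\mid\tau)=\nu(w),\qquad \frac{\Pr(w\mid\pi)}{\Pr(w\mid\tau)}=c-\delta V(w),\qquad c:=1+\delta V(\varnothing).$$

*Reduction.* Fix a rational $m'\in(1/2,m)$. Since $\theta\|E_i\|_\infty<1$, the values $|\theta^{|u|}f(u)|$ on code words have a computable bound independent of $Y$. So we can choose $Y$ with $V\le\theta Y$ everywhere and $V(\varnothing)\ge m'\theta Y$. Then $c>1$, and every likelihood ratio is at least
$$1-(1/m'-1)(c-1).$$
Choose $\delta$ so small that $1/m'-1\le1/c$. Every ratio is then at least $1/c$.

Therefore $\epsilon^*\le\ln c$ exactly when $V\ge0$ everywhere, that is, exactly when $\iota$ does not halt. Membership in $\Pi^0_1$ was shown in Corollary 1. This proves (3). ∎

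## References

1. D. Liu, B.-Y. Wang, L. Zhang. Verifying Pufferfish privacy in hidden Markov models. VMCAI 2022. arXiv:2008.01704.
2. D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. ACM Trans. Database Syst. 39, 2014.
3. D. Chistikov, S. Kiefer, A. S. Murawski, D. Purser. The big-O problem. Log. Methods Comput. Sci. 18, 2022. arXiv:2007.07694.
4. G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198.
5. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
6. D. Kozen. Lower bounds for natural proof systems. FOCS 1977.
7. P. Turakainen. Generalized automata and stochastic languages. Proc. Amer. Math. Soc. 21, 1969.
8. V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. Systems Control Lett. 41, 2000.
9. A. Salomaa, M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.
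10. P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.
11. S. Kiefer. On computing the total variation distance of hidden Markov models. ICALP 2018. arXiv:1804.06170.
12. O. Darwin, S. Kiefer. On the sequential probability ratio test in hidden Markov models. arXiv:2207.14088.
13. K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583.
14. F. Le Gland, L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. Math. Control Signals Systems 13, 2000.
15. M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. Ann. of Math. 171, 2010.
16. M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. ICALP 2020.
17. M. Bun, M. Gaboardi, L. Glinskih. The complexity of verifying Boolean programs as differentially private. arXiv:2309.04642.
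18. G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. LICS 2020.
19. R. Chadha, A. P. Sistla, M. Viswanathan. Probabilistic automata with isolated cut-points. MFCS 2013.
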